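# Beating the harmonic bound for k-set cover with a diverse fractional solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unweighted k-set cover with an *L-diverse* fractional cover: at every element, the sets that share more than k/L elements with a fixed set through it have total weight at most e^{−L}. We present randomized polynomial-time algorithms that round such a cover within an expected factor ln k − Ω(ln L) + O(1). For (ln k)^ε ≤ L ≤ √k, this saving is optimal up to a constant factor unless NP ⊆ BPP. As an application that needs no diversity assumption, we show that the best ratio for dominating set in Δ-regular graphs is ln Δ − Θ(ln ln Δ), again unless NP ⊆ BPP. The analysis packs the elements missed by a random sample into unusually large sets, although these elements are not missed independently.

## 1 Introduction

In k-set cover, we are given a set V of n elements and a family 𝒮 of subsets of size at most k, and we seek a smallest subfamily whose union is V. For a nonnegative vector x indexed by 𝒮, let |x| = Σ_S x_S, and let x(A) be the total weight of the sets containing A. We abbreviate x({f}) and x({f,f′}) to x(f) and x(f,f′). The vector x is a *fractional cover* if x(f) ≥ 1 for every f.

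The greedy algorithm uses at most H_k|x| sets for any fractional cover x [7, 13, 15]. Later work has concentrated on the second order term. Duh and Fürer [8] reached ratio H_k − 1/2. Athanassopoulos, Caragiannis, and Kaklamanis [3] added phases that pack elements into large sets and obtained H_k − 0.5902 for large k. Fürer and Yu [10] improved this to H_k − 0.6402. On the other hand, Trevisan's hardness bound [18] is ln k − O(ln ln k). Whether a saving of order ln ln k is possible is open; see [10, 11].

The same gap appears for dominating set in regular graphs. The classical upper bound on the domination number is H_k n/k, where k − 1 is the degree [2, 17]; see [5] for refinements.

We obtain savings of order ln ln k, and larger ones, under the following condition. For 1 ≤ L ≤ k, a vector x is **L-diverse** if, for every element e and every set S ∋ e,

Σ { x_{S′} : S′ ∋ e, |S ∩ S′| > k/L } ≤ e^{−L}.

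These constraints are linear, so a smallest L-diverse fractional cover can be computed whenever one exists. For example, suppose that every element lies in D sets and that distinct sets share at most λ elements. Then the vector with all entries 1/D is L-diverse for L ≤ min{k/λ, ln D}.

The closest earlier results are the covering theorems proved by the nibble method [1, 9, 14]. They need x(f,f′) to be small for pairs of distinct elements. Diversity does not bound these quantities. For instance, it is preserved when every element is replaced by r identical copies and k by rk.

Like [3], we gain by packing elements into large sets. Here the large sets are created by chance. After a random sample has been selected, a typical set has about s uncovered elements. Nevertheless, almost all uncovered elements can be assigned to exceptional sets that have many more, and the greedy algorithm then finishes at little cost.

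For independently surviving elements, this would be a standard second moment computation [12]. Our main lemma recovers that computation under arbitrary correlations, at a price that grows with the size of the sample. When L ≤ ln k, that price is too high. We then draw most of the sample in small phases and compensate for its fluctuations in the last one. This step is inspired by the control of linear constraints in discrepancy-based rounding [4, 16].

We do not settle the second order term for arbitrary instances. Our constants are also small, so the results are asymptotic.

Section 2 describes the algorithms and states the results. Section 3 develops the analysis, Section 4 proves the theorems, and Section 5 lists open problems.

## 2 Algorithm description

We use two known results.

**Theorem 1 (Lovász [15], Chvátal [7]).** *Charge each set selected by the greedy algorithm equally to the elements that it newly covers. Then any i elements of a common set are charged at most H_i in total.*

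Suppose that greedy is run on U ⊆ V, and that a vector ω satisfies ω(e) ≥ 1 for all but b elements of U. By Theorem 1, greedy selects at most b + H_k|ω| sets. Moreover, at most |U|/i of its sets cover more than i new elements. After these, every set has at most i uncovered elements. So, for every integer i ≥ 1, greedy selects at most

|U|/i + b + H_i|ω| sets. (1)

**Theorem 2 (Chlebík and Chlebíková [6], building on Trevisan [18]).** *There is a constant C such that, for all sufficiently large B, it is NP-hard to approximate dominating set in graphs of maximum degree at most B within ln B − C ln ln B.*

Throughout, k ≥ 3, t = ln k, and the constants in O(·) are absolute. We describe the algorithms with exact real arithmetic; polynomially many bits of precision suffice.

To *sample* a vector z means to draw independent Poisson variables N_S with means z_S and to select the sets with N_S > 0. An element f is then missed with probability e^{−z(f)}.

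**Algorithm SG(x, T).**

- *Sampling phase:* Sample Tx.
- *Greedy phase:* Cover the remaining elements greedily.

**Theorem 3.** *Let x be an L-diverse fractional cover. For a suitable T, algorithm SG selects at most (ln k − (1/3) ln L + (4/3) ln ln k + O(1))|x| sets in expectation.*

Our second algorithm removes the ln ln k loss. It has an integer parameter s, and we put

δ = s^{−60}, h = δ^{−8}, θ = δ/(4s²).

Vectors on the support of x carry the inner product ⟨ψ,ψ′⟩ = Σ_S x_S ψ_S ψ′_S. Let χ_f be the indicator vector of the sets containing f.

The algorithm maintains a vector ζ, initially zero, and weights y_f. Elements with x(f) > 2 are *ignored*. Ignored and covered elements have weight zero. After r sampling phases, every other element has weight

y_f = exp(−(T − r)x(f) + ⟨χ_f, ζ⟩).

We write y(S) = Σ_{f∈S} y_f and y_A = Π_{f∈A} y_f.

The weights define a positive semidefinite operator Gψ = Σ_f y_f ⟨χ_f,ψ⟩χ_f. Equivalently, (Gψ)_S = ⟨g_S,ψ⟩, where g_S has entries y(S ∩ S′). Call S *calm* if ‖g_S‖ ≤ δ²/4, and let Π be the projection on the calm coordinates. Set

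G₀ = ΠGΠ and P = G₀(G₀ + δI)^{−1} + θG.

**Algorithm CSG(x, T, s).** Choose R uniformly from {⌊T⌋ − 2h, …, ⌊T⌋ − h − 1}.

- *Sampling phases:* For r = 0 to R − 1 do:
  1. While some set has y(S) > s², select it.
  2. Compute P and sample x. Put σ_S = N_S/x_S − 1 and add Pσ to ζ.
- *Correction phase:* Execute step 1. Then sample the vector z with z_S = x_S max{0, T − R − ζ_S}.
- *Greedy phase:* Cover the remaining elements greedily.

**Theorem 4.** *Let x be an L-diverse fractional cover with L ≤ ln k. With suitable parameters, algorithm CSG (or greedy, for bounded L) selects at most (ln k − (ln L)/600 + O(1))|x| sets in expectation.*

An L-diverse vector is L′-diverse for all 1 ≤ L′ ≤ L. If L ≥ t⁵, we use Theorem 3; otherwise we use Theorem 4 with min{L,t}. This gives the factor **ln k − (ln L)/3000 + O(1) for every L**.

Conversely, if all sets have size at most k/L, then every vector is L-diverse, and Theorem 2 applies with B = ⌊k/L⌋ − 1. Hence, for fixed ε > 0 and (ln k)^ε ≤ L ≤ √k, the best ratio on instances with an L-diverse optimal fractional cover is ln k − Θ_ε(ln L), unless NP ⊆ BPP.

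The last result has no diversity hypothesis.

**Theorem 5.** *Let k = Δ + 1.*

*(a) Dominating set in Δ-regular graphs has a randomized polynomial-time algorithm with expected ratio ln k − (ln ln k)/24000 + O(1).*

*(b) There is a constant C′ such that, for every sufficiently large fixed Δ, no such algorithm has expected ratio ln k − C′ ln ln k unless NP ⊆ BPP.*

**Table 1.** Ratios and hardness bounds for large k, up to additive constants. The two middle rows assume an L-diverse optimal fractional cover.

| Instances | Ratio | Hardness |
|---|---|---|
| arbitrary | ln k [10] | ln k − O(ln ln k) [18] |
| L = ln k | ln k − (ln ln k)/600 | ln k − O(ln ln k) |
| L = k^γ, fixed 0 < γ < 1 | (1 − γ/3 + o(1)) ln k | (1 − γ − o(1)) ln k |
| domination in regular graphs | ln k − (ln ln k)/24000 | ln k − O(ln ln k) |

## 3 Analysis through fractional packings

### 3.1 Large sets left by a sample

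Let U₁ be a set of elements with weights 0 < y_f ≤ 1/β, such that y(S ∩ U₁) ≤ M for every S. Let z and x′ be nonnegative vectors such that, for all f ∈ U₁,

e^{−z(f)} ≤ y_f, z(f) ≤ Z, and x′(f) ≥ a > 0.

Fix a family 𝒜 of subsets of U₁ that is closed under subsets. Let X_S be the random subset of S ∩ U₁ that includes each f independently with probability βy_f. For e ∈ U₁, define

ℓ_e = Σ_{S∋e} x′_S Pr[X_S ∪ {e} ∉ 𝒜],

v_e = Σ_A (2MZβ²)^{|A|} y_A x′(A ∪ {e})².

The last sum is over the nonempty A with e ∉ A and A ∪ {e} ∈ 𝒜.

**Lemma 1.** *Sample z. There is a nonnegative random vector ω with*

E|ω| ≤ y(U₁)/(2M) + 4|x′|/(aβ)

*such that, for each e ∈ U₁,*

Pr[e is missed and ω(e) < 1] ≤ y_e(2ℓ_e/a + 16v_e/a²).

*Proof.* Reveal the sample during the time interval [0,1], with S arriving at rate z_S. Initially, all elements of U₁ are *active*. An active element has weight y_f(u) = y_f e^{uz(f)} at time u. It becomes inactive when a set containing it arrives.

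In addition, when the active weight of a set reaches 2M, that set *retires*, and all its elements become inactive. Ties are handled one set at a time. Thus every set always has active weight at most 2M.

The weight of an element, set to zero when it is hit and stopped when it retires, is a martingale. Hence at most y(U₁)/(2M) sets retire in expectation.

*The vector ω.* A subset X ⊆ U₁ *watches* the sets that contain an active element of X. Let Y_X(0) = 1. Let Y_X grow exponentially, at a rate equal to the total z-weight of the watched sets, and drop to zero when a watched set arrives. Then Y_X is a bounded martingale. Define

ω_S = 1[S retires] + (4x′_S/(aβ)) Σ_X Pr[X_S = X] Y_X(1).

The bound on E|ω| follows.

Fix e, and condition on the event that e is missed. This event has probability at most y_e. Conditioning sets the rates of the sets containing e to zero. Let Y^e_X be defined like Y_X with these new rates, keeping the weights y_f(u) as before. For e ∉ X and X ∪ {e} ∈ 𝒜, put

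ν(X) = Σ_{S∋e} x′_S Pr[X_S ∖ {e} = X],

and put ν(X) = 0 otherwise. The variable W = Σ_X ν(X)Y^e_X(1) has mean x′(e) − ℓ_e.

If e lies in a retiring set, then ω(e) ≥ 1. Otherwise Y_{X∪{e}}(1) = e^{z(e)}Y^e_X(1). Since y_e e^{z(e)} ≥ 1, this gives ω(e) ≥ 4W/a.

It remains to prove that Var W ≤ v_e. Indeed, if ℓ_e ≤ a/2, Chebyshev's inequality then gives Pr[W < a/4] ≤ 16v_e/a². If ℓ_e > a/2, the claimed bound is trivial.

*The variance.* Let Λ = 2MZ and ν_u[A] = Σ_{X⊇A} ν(X)Y^e_X(u). We show that

D(u) = Σ_A (Λ(1 − u))^{|A|} ν_u[A]² / y_A(u)

is a supermartingale. The sum is over all sets A of active elements, including A = ∅.

Let J_S be the drop of ν_u[A] if S arrives. Since ν_u[A] is a martingale, its square has drift Σ_{S∌e} z_S J_S².

The sets meeting A contribute at most ν_u[A]² Σ_{f∈A} z(f). This is cancelled by the growth of y_A(u).

If S does not meet A, then J_S ≤ Σ_f ν_u[A ∪ {f}], summed over the active f ∈ S. By Cauchy–Schwarz,

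J_S² ≤ 2M Σ_f ν_u[A ∪ {f}]² / y_f(u).

These sets therefore contribute at most Λ Σ_f ν_u[A ∪ {f}]²/y_f(u), summed over all active f ∉ A.

Now sum over A. Each set A′ occurs |A′| times as A ∪ {f}. Its total contribution is cancelled by the derivative of (Λ(1 − u))^{|A′|}. Elements that become inactive only remove nonnegative terms. So D is a supermartingale.

We have D(1) = W², and the term A = ∅ of D(0) equals (E W)². For the other terms, ν₀[A] ≤ β^{|A|} y_A x′(A ∪ {e}), and ν₀[A] = 0 unless e ∉ A and A ∪ {e} ∈ 𝒜. Hence Var W ≤ v_e. ∎

Diversity is used only to bound v_e. If x′ is L-diverse, x′(e) ≤ 2, and K ≤ L/2, then

Σ_{A≠∅} (K/k)^{|A|} x′(A ∪ {e})² ≤ Σ_{S,S′∋e} x′_S x′_{S′}(e^{K|S∩S′|/k} − 1) ≤ 8K/L + 2e^{−L/2}. (2)

The last step separates the pairs with |S ∩ S′| ≤ k/L from the others.

### 3.2 The sampling phases of CSG

Put y°_f = e^{−Tx(f)} and j = s⁸. We call the input *valid* for a number m if s exceeds a suitable absolute constant and

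- s^{600} ≤ t and t − ln s ≤ T ≤ t;
- |x| ≤ m and n ≤ km;
- x(f) ≥ 1/2 for all f, and Σ_f y°_f ≤ sm.

We assume validity in this subsection. Then R ≥ t/2 and h ≤ T − R ≤ 2h + 1.

For the analysis, we run the sampling phases for all r < ⌊T⌋ − h and choose R independently. *Time r* is the moment just after step 1 of phase r.

At such a time y(S) ≤ s² for all S. The kernel of G is symmetric and nonnegative, with row sums Σ_{f∈S} y_f x(f) ≤ 2s². So ‖G‖ ≤ 2s² and 0 ≼ P ≼ (1 + δ)I.

For y_f > 0, let φ_f = Pχ_f. All entries of φ_f have absolute value at most δ. To see this, note that the first summand of P contributes zero at a set that is not calm, and at most ‖g_S‖‖χ_f‖/δ ≤ δ/2 at a calm set. The second contributes at most 2θs² = δ/2.

For elements of positive weight, define

γ_f = ⟨χ_f, φ_f⟩ ∈ [0, 2δ],

c_{ff′} = |⟨χ_f − φ_f, χ_{f′} − φ_{f′}⟩| + jδ x(f,f′).

Both are taken to be zero when a weight vanishes.

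**Lemma 2.** *Let |A| ≤ j, and let y′ be the weights after step 2. Given the current state,*

E y′_A ≤ y_A exp( −(1/4) Σ_{f∈A} γ_f + Σ_{{f,f′}⊆A, f≠f′} c_{ff′} ).

*Proof.* Assume y_A > 0. Write i = |S ∩ A| and φ = Σ_{f∈A} φ_f(S), so that |φ| ≤ jδ. The generating function of the Poisson distribution gives

E y′_A = y_A exp(Σ_S x_S κ_S), where κ_S = i − 1 − φ + 1[i = 0]e^φ.

Checking the cases i = 0, i = 1, and i ≥ 2, we get

κ_S ≤ [ i(i−1)/2 − iφ + φ²/2 ] + jδ·i(i−1)/2 + |φ|³.

The bracket is the value at S of

Σ_{{f,f′}} (χ_f − φ_f)(χ_{f′} − φ_{f′}) + Σ_f (φ_f²/2 − χ_f φ_f).

Also, |φ|³ ≤ j²δ Σ_f φ_f(S)². Now sum over S. The terms involving a pair total at most c_{ff′}. Since ‖φ_f‖² ≤ (1 + δ)γ_f, the terms involving only f total at most −γ_f + (1/2 + j²δ)‖φ_f‖² ≤ −γ_f/4. ∎

In particular, each weight is a supermartingale. Let

p = tr(G₀²(G₀ + δI)^{−1}),

q = tr G² = Σ_{f,f′} y_f y_{f′} x(f,f′)² = Σ_S x_S‖g_S‖².

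Then Σ_f y_f γ_f = tr(GP) = p + θq. Apply Lemma 2 to single elements, using e^{−γ_f/4} ≤ 1 − γ_f/8. Each phase lowers the expected total weight by at least (p + θq)/8. Summing over the phases,

E Σ_r p ≤ 8sm and E Σ_r q ≤ 32s³m/δ. (3)

Let Γ_{ff′} be the sum of c_{ff′} over the phases completed so far. At time R, call a pair of distinct elements *bad* if Γ_{ff′} > j^{−2}. By Lemma 2, y_A exp(−Σ_{{f,f′}⊆A} Γ_{ff′}) is a supermartingale for |A| ≤ j. Hence, at time R,

E[ y_A · 1[A contains no bad pair] ] ≤ 2y°_A. (4)

We next show that bad pairs are rare.

**Lemma 3.** *At time R, let B = Σ x(f,f′) y_f y_{f′}, summed over the ordered bad pairs. Then E B = O(m/s^{10}) and E Σ_f y_f² = O(m/s^{10}).*

*Proof.* Call a pair *near* if x(f,f′) > δ⁶, and *far* otherwise. The pairs (f,f) are near.

Over the near pairs, the sum of x(f,f′) y_f y_{f′} is at most q/δ⁶. Since R is uniform over h values, (3) bounds its expectation at time R by 32s³m/(δ⁷h) = 32s³δm. As x(f,f) ≥ 1/2, this also proves the second claim.

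For a far pair we have c_{ff′} ≤ 1. Note that e^c(1 − e^{−Γ−c}) ≤ 1 − e^{−Γ} + 2c for 0 ≤ c ≤ 1. By Lemma 2, one phase therefore increases the expectation of

Σ_far x(f,f′) y_f y_{f′}(1 − e^{−Γ_{ff′}})

by at most 2Σ_far x(f,f′) y_f y_{f′} c_{ff′}. A bad pair has 1 − e^{−Γ_{ff′}} ≥ 1/(2j²), and j² = s^{16}. So it suffices to prove

E Σ_r Σ_far x(f,f′) y_f y_{f′} c_{ff′} = O(m/s^{27}). (5)

Let J = δΠ(G₀ + δI)^{−1}. Then I − P = (I − Π) + J − θG, and so

(I − P)² = (I − Π) + J² + Q, where Q is self-adjoint and ‖Q‖ ≤ 2δ.

Let x⁻(f,f′) be the part of x(f,f′) that comes from sets that are not calm, and let ρ_{ff′} = ⟨χ_f, (J² + Q)χ_{f′}⟩. Then

c_{ff′} ≤ x⁻(f,f′) + |ρ_{ff′}| + jδ x(f,f′).

We need three estimates.

First, the sets that are not calm have total x-weight at most 16q/δ⁴. Thus

b := Σ_far y_f y_{f′} x(f,f′) x⁻(f,f′) ≤ δ⁶ Σ_{S not calm} x_S y(S)² ≤ 16s⁴δ²q.

By (3), E Σ_r b = O(s⁷δm).

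Second, splitting x(f,f′) into its two parts gives

d := Σ_far y_f y_{f′} x(f,f′)² ≤ 2 tr G₀² + 2b ≤ 6s²p + 2b.

So E Σ_r d = O(s³m).

Third, every self-adjoint operator F satisfies Σ_{f,f′} y_f y_{f′}⟨χ_f, Fχ_{f′}⟩² = tr(GFGF). For F = Q, this is at most 4δ²q. For F = J², it equals Σ_μ μ²δ⁴/(μ + δ)⁴ ≤ δp, where μ runs over the eigenvalues of G₀. By (3),

E Σ_r Σ_{f,f′} y_f y_{f′} ρ_{ff′}² = O(s³δm).

Apply Cauchy–Schwarz to the term involving ρ. The left side of (5) is then O(s⁷δ + s³√δ + jδs³)m = O(m/s^{27}). ∎

We can now apply Lemma 1 to the correction phase.

**Lemma 4.** *Let the input be valid for m, and let 0 ≤ x′ ≤ x be L-diverse with L ≥ s^{600}. Put V₀ = {f : y°_f ≤ s/k and x′(f) ≥ s^{−2}}. Let U be the set of elements left for the greedy phase. Then:*

*(a) At most T|x| + O(m) sets are selected before the greedy phase, in expectation.*

*(b) Pr[f ∈ U] ≤ y°_f + 1/k for every f.*

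*(c) There is a nonnegative random vector ω with E|ω| ≤ 2m/s such that the expected number of e ∈ U ∩ V₀ with ω(e) < 1 is O(m).*

*Proof.* (a) Each set selected in step 1 removes weight more than s². So at most m/s such sets are selected in expectation.

The vector σ has mean zero and identity covariance in our inner product. Hence ζ is a martingale. Since tr P² ≤ 2p/δ + 2θ²q, (3) gives E‖ζ‖² = O(sm/δ) for every value of R. As T − R ≥ h,

z_S ≤ x_S(T − R − ζ_S + ζ_S²/(4h)).

Therefore E[|z| given R] ≤ (T − R)|x| + m. The samples in step 2 cost at most R|x| in expectation.

(b) An ignored element survives the sampling phases with probability at most e^{−2R} ≤ 1/k. Any other element that is uncovered at time R satisfies e^{−z(f)} ≤ y_f, and E y_f ≤ y°_f.

(c) Condition on the state at time R. We apply Lemma 1 with

M = s², Z = s²h, β = 4s³, a = s^{−2}.

Let U₁ consist of the f ∈ V₀ with 0 < y_f ≤ 1/β and z(f) ≤ Z. Let 𝒜 consist of the subsets of U₁ that have size at most j and contain no bad pair. Then E|ω| ≤ m/(2s) + m/s.

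At most m ignored elements lie in U in expectation. The other elements of V₀ ∖ U₁ contribute at most their total weight, which is at most

β Σ_f y_f² + Z^{−1} Σ_S z_S y(S) ≤ β Σ_f y_f² + |z|/h.

This has expectation O(m), by Lemma 3 and the proof of (a).

For the elements of U₁, we bound the two terms of Lemma 1. The set X_S ∪ {e} lies outside 𝒜 only if it is too large, or e forms a bad pair with an element of X_S, or X_S contains a bad pair. By Markov's inequality and the union bound,

Σ_e y_e ℓ_e ≤ 2y(U₁)βs²/j + βB + β²s²B.

By Lemma 3, this has expectation O(m/s²). So the first term contributes O(m).

For the second term, let K = 2MZβ²s = 32s^{491}. Elements of V₀ have y°_f ≤ s/k, so (4) and (2) give

E Σ_e y_e v_e ≤ 2 Σ_e y°_e (8K/L + 2e^{−L/2}) = O(m/s^{108}).

After multiplication by 16/a² = 16s⁴, this is still O(m). ∎

## 4 Proofs of main theorems

**Proof of Theorem 3.** Let m = |x|, so that n ≤ km. Let s = (L/t⁴)^{1/3}. If s < 8, then T = 0 suffices by Theorem 1. Otherwise, take T = t − ln s.

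An element with x(f) > 2 is missed with probability at most s²/k² ≤ 1/k. To the other elements we apply Lemma 1 with

z = Tx, x′ = x, y_f = s/k, M = st, Z = 2t, β = t, a = 1,

where 𝒜 contains all subsets. Then E|ω| ≤ 5m/t and ℓ_e = 0. Inequality (2) with K = 4s²t⁴ = 4L/s gives v_e = O(1/s).

So, in expectation, only O(m) missed elements have ω(e) < 1. The greedy phase costs O(m) + 5H_k m/t = O(m), and the total is (t − ln s + O(1))m. ∎

**Proof of Theorem 4.** We may assume that L is large. Take s = ⌊L^{1/600}⌋, T = t − ln s, m = |x|, and x′ = x. Every element has y°_f ≤ s/k. Hence the input is valid and V₀ = V.

By Lemma 4 and (1) with i = s², the greedy phase costs O(m) in expectation. The total is (t − ln s + O(1))m. ∎

**Proof of Theorem 5(a).** We may assume that k is large. Let S_v be the closed neighborhood of v, so that u ∈ S_v if and only if v ∈ S_u. The optimum is at least m = n/k. Put L = t^{1/4} and s = ⌊L^{1/600}⌋.

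The uniform fractional cover need not be diverse. We remove the offending sets and use symmetry to pay for their removal.

*Step 1: a diverse vector.* Initially no vertex is marked. Suppose that, for some vertices f and v, more than e^{−L}k unmarked vertices u ∈ S_f satisfy |S_u ∩ S_v| > k/L. Mark them, and call them a *cluster* with *host* f and *center* v. Repeat while possible. This creates at most e^L m clusters.

Let x′ give weight 1/(2k) to S_u for every unmarked u, and zero to the other sets. By the stopping rule, x′ is L-diverse.

Let F be the set of unmarked vertices e with x′(e) < s^{−2}. Every e ∈ F has |S_e ∩ F| ≤ 2k/s².

*Step 2: covering F.* Let w_f = 1 on F and w_f = 1/s elsewhere, and let g = (ln s − 1)/5. By Fenchel duality,

min_{z≥0} ( |z| + Σ_f w_f e^{−z(f)} ) = max { Σ_f y_f(1 + ln(w_f/y_f)) : y ≥ 0, y(S_v) ≤ 1 for all v }.

We claim that this value is less than (t + 1 − g)m. Suppose that a feasible y reaches this bound.

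Summing the constraints shows that Σ_f y_f = (1 − d)m for some d ≥ 0. Let y′ be the restriction of y to {f ∈ F : y_f ≤ s/k}, and let y″ = y − y′.

The quantity y_f(1 − ln(ky_f)) is always at most 1/k. When y_f > s/k, it is at most −(ln s − 1)y_f. Hence the objective value is at most (1 − d)tm + m − 5g|y″|. It follows that d ≤ g/t and |y″| ≤ m/5, and so |y′| ≥ (4/5 − d)m.

The numbers 1 − y(S_v) are nonnegative and sum to dn. Therefore

Σ_v y′_v y(S_v) ≥ |y′| − sdm.

By symmetry, the same sum equals

Σ_v y′_v y′(S_v) + Σ_v y″_v y′(S_v) ≤ (2/s)|y′| + m/5.

Since sd tends to zero, these bounds are contradictory for large k. This proves the claim.

Solve the minimization problem to within m. If its second term equals αm with α > 1, add (ln α)/k to every coordinate. This does not increase the objective. We obtain z with

|z| ≤ (t + 2 − g)m and Σ_f w_f e^{−z(f)} ≤ m.

*Step 3: rounding.* Run CSG with T = t and x_S = z_S/(2t) + 1/(2k). Then x′ ≤ x and T|x| ≤ (t + 1 − g/2)m. Also,

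y°_f = (e^{−z(f)}/k)^{1/2} ≤ (e^{−z(f)} + 1/k)/2.

So the input is valid for m, and Σ_{f∈F} y°_f ≤ m. If y°_f > s/k, then y°_f ≤ e^{−z(f)}/s. Such elements therefore also have total initial weight at most m.

Every vertex outside V₀ is of one of these two kinds or is marked. By Lemma 4(b), the expected number of unmarked vertices in U ∖ V₀ is O(m).

*Step 4: marked vertices.* Given R, the draws made in the sampling phases form a sample of Rx. Split off an independent part with mean R/(2k) for every set. For a cluster with center v, let N count the draws from this part of sets S_u with u ∈ S_v. Then N is Poisson with mean μ = R/2 ≥ t/4.

Put η = exp(−t/(32L²)). The Poisson lower tail bound gives

Pr[N ≤ (1 − 1/(2L))μ] ≤ η.

Now condition on a given member of the cluster being missed by the sample of Rx. Then N is Poisson with mean at most (1 − 1/L)μ. By the upper tail bound, it exceeds (1 − 1/(2L))μ with probability at most η.

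Hence the expected number of clusters meeting U is at most

η ( e^L m + Σ_u e^{−Rx(u)} ) ≤ η(e^L + 1 + se^{4h+2})m ≤ m/s.

Here we used h ≤ L and η = exp(−L²/32).

Add one to ω at the host set of each such cluster. Now E|ω| ≤ 3m/s, and ω(e) ≥ 1 for all but O(m) elements of U in expectation. By (1) with i = s², the greedy phase costs O(m). The total is (t − g/2 + O(1))m, and g/2 = (ln t)/24000 − O(1). ∎

**Proof of Theorem 5(b).** Let r = ⌈ln Δ⌉ and b = ⌊Δ/r³⌋. Consider a graph with N vertices, maximum degree less than b, and domination number K ≥ N/b. We may assume that K is known, by trying all values. We may also assume that K ≥ r, since otherwise exhaustive search is polynomial. Compute a fractional dominating set x with |x| ≤ K.

*Construction.* For each vertex v, create one *element node*, r *full nodes*, and ⌈Δx_v⌉ *padding nodes*. Join the full nodes of v to the element nodes of S_v.

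The element node of f now has degree at most rb ≤ Δ. The vertices of S_f own at least Δ padding nodes. Join the element node to enough of them to raise its degree to Δ. Every other node has at most b neighbors so far.

Take K′ = ⌈(1 + 1/r)K⌉ bins, each of capacity Δ − b. There are at most (Δ + (r + 1)b)K full and padding nodes, so the total capacity suffices. Send each full node to an independent uniformly random bin, and empty the bins that overflow. Place the displaced nodes and the padding nodes arbitrarily, within the capacities. Turn each bin into a clique. All degrees are now at most Δ.

Finally, take 2Δ copies of this graph. For each node of degree d < Δ, join its copies by a (Δ − d)-regular graph. The result is Δ-regular.

*Soundness.* Element nodes have neighbors only in their own copy. Given a dominating set of size D, take the copy containing the fewest of its nodes and replace each node by its owner. This gives a dominating set of the original graph of size at most D/(2Δ).

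*Completeness.* Scan the vertices of an optimal dominating set. Each vertex picks one of its full nodes. If possible, it picks one whose random bin differs from those of all earlier picks. The expected number of vertices for which this is impossible is at most Σ_{i<K}(i/K)^r ≤ K/r.

By Markov's inequality, a given full node is displaced with probability at most (1 + rb)/(Δ − b) ≤ 3/r². So at most 3K/r of the scanned vertices own a displaced node, in expectation.

The picked nodes dominate all element nodes. Add one node from each nonempty bin that contains no picked node. This dominates one copy, with expected size at most K′ + 4K/r ≤ (1 + 6/r)K.

Thus an expected ratio ρ ≤ ln k on Δ-regular graphs yields expected ratio ρ + O(1) on the original graph. Repetition gives this ratio, up to one more additive unit, with high probability. Since ln b ≥ ln k − 3 ln ln k − O(1), Theorem 2 gives the claim with C′ = C + 4. ∎

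## 5 Extensions

Theorem 3 saves (1/3) ln L − O(ln ln k), while the hardness bound leaves room for ln L. We expect that ratio ln(k/L) + O(1) is attainable, but the variance bound of Lemma 1 is too weak to show this. Our analysis also uses unit costs, both when a set of large weight is selected and when the cost of ζ is bounded. We leave the weighted problem open.

The main question is whether arbitrary instances admit a saving of order ln ln k. A simple case that our results do not reach consists of the k-uniform instances in which every element lies in only polylogarithmically many sets.

## References

1. N. Alon, B. Bollobás, J. H. Kim, and V. H. Vu. Economical covers with geometric applications. *Proc. London Math. Soc.* 86, 2003.
2. V. I. Arnautov. Estimation of the exterior stability number of a graph by means of the minimal degree of the vertices. *Prikl. Mat. i Programmirovanie* 11, 1974.
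3. S. Athanassopoulos, I. Caragiannis, and C. Kaklamanis. Analysis of approximation algorithms for k-set cover using factor-revealing linear programs. *Theory Comput. Syst.* 45, 2009.
4. N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
5. Cs. Bujtás and S. Klavžar. Improved upper bounds on the domination number of graphs with minimum degree at least five. arXiv:1410.4334.
6. M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Inf. Comput.* 206, 2008.
7. V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4, 1979.
8. R. Duh and M. Fürer. Approximation of k-set cover by semi-local optimization. *STOC*, 1997.
9. P. Frankl and V. Rödl. Near perfect coverings in graphs and hypergraphs. *European J. Combin.* 6, 1985.
10. M. Fürer and H. Yu. Packing-based approximation algorithm for the k-set cover problem. *ISAAC*, 2011. arXiv:1109.3418.
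11. A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. arXiv:2211.04444.
12. S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.
13. D. S. Johnson. Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.* 9, 1974.
14. J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Struct. Algorithms* 8, 1996.
15. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.
16. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.
17. C. Payan. Sur le nombre d'absorption d'un graphe simple. *Cahiers Centre Études Recherche Opér.* 17, 1975.
18. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.
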